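\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{Rotational symmetry gives a short proof of adversarial fragility in linear neural network classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Gao et al.\ on feature compression. The theorem concerns $d$ Gaussian data points in $\R^d$. It says that the minimum-distance classifier withstands perturbations of size proportional to $\sqrt d$, while a linear neural network (NN) that fits the labels exactly is fooled by a perturbation of constant size. Our attack uses one least-squares residual and the rotational symmetry of the Gaussian distribution. It needs no QR decomposition and no result from random matrix theory. The argument works for every positive constant, with probability tending to one, and it handles all classes, depths, widths and biases at once.
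\end{abstract}

\section{Introduction}
\label{sec:intro}

An accurate NN classifier can often be made to err by a very small change of its input \cite{szegedy,goodfellow}. Proposed reasons include (a) the nearly linear behavior of the model \cite{goodfellow}, (b) a decision boundary that runs close to the data \cite{tanay}, (c) predictive but non-robust features \cite{ilyas}, and (d) the compression of features inside the classifier \cite{xie}.

Gao et al.\ \cite{gao} supported the last explanation by comparing a network with the optimal classifier, each under its own worst-case attack. Their main theorem \cite[Theorem 1]{gao} exhibits a gap of order $\sqrt d$ between the two. Their proof takes QR decompositions of the data matrix and of the first weight matrix, computes two rows of a triangular inverse, and quotes the distribution of the triangular factor of a Gaussian matrix.

In this paper, we obtain the theorem from symmetry. We regress one Gaussian vector on the others, and we attack along the residual. The ratio of the residual's length to the first regression coefficient has the same distribution in every dimension, so we never need to compute it. The coefficient vector points in a uniformly random direction, so its first entry is negligible next to its largest. These two facts make the size of the attack tend to zero.

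Section \ref{sec:linear} contains the whole proof of the main theorem, followed by its extension to generative data models. Section \ref{sec:exponential} applies the same tools to exponentially many data points. Section \ref{sec:non-linear} explains why the linearity assumption of \cite{gao} cannot be dropped.

\textbf{Related works} The only earlier proof known to us is the one in \cite{gao}. Ours differs from it in four ways. 1) It does not factor or invert any matrix, and it quotes no distributional result beyond basic properties of Gaussian vectors. 2) It attains probability tending to one, which is how \cite{gao} defines ``with high probability''. The perturbation built in \cite{gao} is the projection of $\x_{d-1}-\x_d$ onto the plane orthogonal to $\x_1,\dots,\x_{d-2}$. It has the merit of reaching a prescribed target class. However, its norm exceeds $C$ with probability $\exp(-C^2/4)$ in every dimension, so that argument needs $C$ to grow with $d$. 3) It allows biases and attacks all classes with one vector, up to sign. 4) It covers generative data \cite[Theorem 4]{gao} without the analysis of products of Gaussian matrices in \cite[Lemma 3]{gao}.

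Several ingredients are borrowed. The residual of one column against the span of the others is the compressed feature of \cite{gao}. Rudelson and Vershynin \cite{rv} had used this vector to bound the least singular value of a random matrix from above. They also analyzed each regression coefficient in the orthogonal complement of the remaining columns, and the first step of Lemma \ref{lemma:residual} follows them. They go on to bound the $\ell_2$ norm of the coefficients, whereas we need the $\ell_\infty$ norm. The spherical symmetry of Gaussian regression coefficients and Helmert's orthonormal basis are classical in statistics. Lemma \ref{lemma:ball} is the usual chi-squared tail bound, also used in \cite{gao}, and our proof of it is exponential tilting written as a change of variables.

For two-layer ReLU networks trained by gradient flow, Vardi, Yehudai and Shamir \cite{vardi} found a perturbation that, like ours, depends only on the data and works for every training point up to sign. Their argument rests on KKT conditions. Other fragility results treat random weights \cite{bartlett} or data in a low-dimensional subspace \cite{melamed,rabinovich}.

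\textbf{Notations} We write $\|\cdot\|$ for the $\ell_2$ norm and $\one$ for the all-ones vector. A vector or matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Multiplication by a fixed orthogonal matrix preserves this distribution. ``With high probability'' means with probability tending to $1$ as $d\to\infty$. We take $d\ge 3$ and ignore events of probability zero, such as a Gaussian matrix failing to have full rank. A \emph{linear network} has identity activations. Whatever its depth, widths and biases, its vector of outputs has the form $f(\x)=W\x+\boldsymbol\beta$, and the largest output $f_j(\x)$ determines the label.

\section{One residual direction fools the network on every class}
\label{sec:linear}

As in \cite{gao}, the data points $\x_1,\dots,\x_d$ are independent standard Gaussian vectors in $\R^d$, and $\x_i$ has label $i$. The network fits the labels exactly:
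\begin{equation}
f_j(\x_i)=\begin{cases}1,& j=i,\\ 0,& j\ne i.\end{cases}
\label{eq:fit}
\end{equation}

\begin{theorem}
\label{thm:main}
Fix any $0<\epsilon<1$ and any $C>0$. With high probability, both of the following hold.
\begin{itemize}
\item We have $\min_{i\ne j}\|\x_i-\x_j\|\ge(1-\epsilon)\sqrt{2d}$. A perturbation that changes the decision of the minimum-distance classifier at any $\x_i$ has size at least $(1-\epsilon)\sqrt{2d}/2$.
\item There is a vector $\e$ with $\|\e\|\le C$, depending only on the data, with the following property. For every linear network satisfying (\ref{eq:fit}) and every class $i$, there are a sign $s\in\{\pm1\}$ and a class $j\ne i$ such that
$$f_j(\x_i+s\e)>f_i(\x_i+s\e).$$
\end{itemize}
\end{theorem}

\textbf{Remarks:} This contains \cite[Theorem 1]{gao}, which makes the second claim for two-layer linear networks, for one class at a time, and for some constant $C$ independent of the dimension and the width.

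\begin{proof}
The first claim rests on a tail bound.

\begin{lemma}
\label{lemma:ball}
Let $\g\in\R^d$ be standard Gaussian and let $0<\theta<1$. Then $P(\|\g\|\le\theta\sqrt d)\le q(\theta)^d$, where $q(\theta)=\theta\exp\big((1-\theta^2)/2\big)<1$.
\end{lemma}

\begin{proof}
The density $\varphi$ of $\g$ satisfies $\varphi(\theta\y)=\exp\big((1-\theta^2)\|\y\|^2/2\big)\varphi(\y)$. Hence
$$P(\|\g\|\le\theta\sqrt d)=\theta^d\int_{\|\y\|\le\sqrt d}\varphi(\theta\y)\,d\y\le q(\theta)^d.$$
Finally, $q(\theta)<1$ because $\ln\theta^2<\theta^2-1$.
\end{proof}

Each $(\x_i-\x_j)/\sqrt2$ with $i\ne j$ is standard Gaussian, so the distance bound fails with probability at most $d^2q(1-\epsilon)^d\to0$. If $\x_i+\w$ is at least as close to $\x_j$ as to $\x_i$, then $\|\x_i-\x_j\|\le2\|\w\|$ by the triangle inequality. This proves the first claim.

For the second claim, we find a very short combination of Gaussian vectors whose coefficients are not all small.

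\begin{lemma}
\label{lemma:residual}
Let $Y$ be a standard Gaussian $d\times(d-1)$ matrix. There is a vector $\bb=\bb(Y)$ such that $\|\bb\|_\infty\ge1$ and $\|Y\bb\|\to0$ in probability.
\end{lemma}

\begin{proof}
Call the columns $\y_1,\dots,\y_{d-2},\y$, and write
\begin{equation}
\y=c_1\y_1+\dots+c_{d-2}\y_{d-2}+\bh,\qquad \bh\perp\y_1,\dots,\y_{d-2}.
\label{eq:regression}
\end{equation}

First, project (\ref{eq:regression}) onto the three-dimensional space orthogonal to $\y_2,\dots,\y_{d-2}$. Marking projections by primes, we get $\y'=c_1\y_1'+\bh$ with $\bh\perp\y_1'$, and this determines $c_1$ and $\bh$. Given $\y_2,\dots,\y_{d-2}$, the vectors $\y'$ and $\y_1'$ are independent standard Gaussians in that space. So $c_1\ne0$ almost surely, and the distribution of $\|\bh\|/|c_1|$ does not depend on $d$.

Second, multiply $[\y_1,\dots,\y_{d-2}]$ on the right by a fixed orthogonal matrix $O$. This preserves the distribution of $Y$ and replaces $\bc=(c_1,\dots,c_{d-2})^T$ by $O^T\bc$. So the direction of $\bc$ is uniform, like that of a standard Gaussian $\g\in\R^{d-2}$. Thus $|c_1|/\|\bc\|_\infty$ is distributed as $|g_1|/\max_k|g_k|$. This tends to $0$ in probability, because the maximum tends to infinity.

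Take $\bb=(-c_1,\dots,-c_{d-2},1)^T/\|\bc\|_\infty$. Then $\|\bb\|_\infty\ge1$, and
\begin{equation}
\|Y\bb\|=\frac{\|\bh\|}{|c_1|}\cdot\frac{|c_1|}{\|\bc\|_\infty}.
\label{eq:product}
\end{equation}
The first factor has a fixed distribution and the second tends to $0$ in probability. Hence the product tends to $0$ in probability, whether or not the factors are independent.
\end{proof}

Let $X=[\x_1,\dots,\x_d]$. To cancel the bias, we combine the data points with coefficients that sum to zero. Let $U$ be the $d\times(d-1)$ matrix whose columns are Helmert's vectors
$$\bu_k=\frac{1}{\sqrt{k(k+1)}}\,(\underbrace{1,\dots,1}_{k},-k,0,\dots,0)^T,\qquad 1\le k\le d-1.$$
They are orthonormal, they are orthogonal to $\one$, and $\|\bu_k\|_1<2$. By orthonormality, $Y=XU$ is standard Gaussian. Take $\bb$ from Lemma \ref{lemma:residual}, and set
$$\ba=2U\bb,\qquad \e=X\ba=2Y\bb.$$
Then $\|\e\|\le C$ with high probability.

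Condition (\ref{eq:fit}) reads $WX=I-\boldsymbol\beta\one^T$. Since $\one^T\ba=0$, it gives $W\e=\ba$. Choose $k$ with $|b_k|\ge1$. For every class $i$,
$$2\le|\bu_k^T\ba|=|\bu_k^T(\ba-a_i\one)|\le\|\bu_k\|_1\max_j|a_j-a_i|,$$
so $|a_j-a_i|>1$ for some $j$. With $s$ the sign of $a_j-a_i$, we conclude that
\[f_j(\x_i+s\e)-f_i(\x_i+s\e)=|a_j-a_i|-1>0.\qedhere\]
\end{proof}

\textbf{Remarks:} The proof also gives a rate. Since $\max_k|g_k|\ge\sqrt{\ln d}$ with high probability, (\ref{eq:product}) shows that $\sqrt{\ln d}\,\|\e\|$ is bounded in probability. The gap between the two classifiers is therefore of order at least $\sqrt{d\ln d}$.

We now turn to the generative data of \cite[Theorem 4]{gao}. It suffices to attack the latent vectors and pass the attack through the generator.

\begin{theorem}
\label{thm:generative}
Fix $t\ge1$. Let $\bv_1,\dots,\bv_d\in\R^d$ and $\sqrt d\,G_1,\dots,\sqrt d\,G_t\in\R^{d\times d}$ be independent and standard Gaussian, and let $G=G_t\cdots G_1$. Then Theorem \ref{thm:main} also holds for the data points $\x_i=G\bv_i$.
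\end{theorem}

\begin{proof}
For a fixed vector $\w$, each $G_r\w$ is distributed as $\|\w\|\g/\sqrt d$ with $\g$ standard Gaussian. Hence
\begin{equation}
P(\|G_r\w\|<\theta\|\w\|)\le q(\theta)^d\qquad\text{and}\qquad E\|G_r\w\|^2=\|\w\|^2.
\label{eq:generator}
\end{equation}
Choose $\theta$ with $\theta^{t+1}=1-\epsilon$. Apply Lemma \ref{lemma:ball} to $(\bv_i-\bv_j)/\sqrt2$, and then apply the first part of (\ref{eq:generator}) conditionally, one factor at a time. The distance bound fails with probability at most $(t+1)d^2q(\theta)^d\to0$, and the first claim follows as before.

The map $\bv\mapsto f(G\bv)$ is a linear network that satisfies (\ref{eq:fit}) on the $\bv_i$. Let $\e$ be the vector constructed from the $\bv_i$ in the proof of Theorem \ref{thm:main}. Then, for each $i$, one of $\pm G\e$ fools $f$ at $\x_i$. Since $\e$ is independent of $G$, the second part of (\ref{eq:generator}) and Markov's inequality give
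$$P(\|G\e\|>C)\le P(\|\e\|>\eta)+\eta^2/C^2\qquad\text{for every }\eta>0.$$
Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\section{The residual direction with exponentially many data points}
\label{sec:exponential}

In the two-class model of \cite[Theorem 6]{gao}, the residual gives the robustness of the network exactly.

\begin{theorem}
\label{thm:exponential}
Let $A$ be a standard Gaussian $d\times d$ matrix. For each $\z\in\{\pm1\}^d$, give the data point $A\z$ the label $z_d$. Suppose that a linear network satisfies $f_{+1}(A\z)=z_d$ and $f_{-1}(A\z)=-z_d$ at all these points. Let $\bh$ be the component of the last column of $A$ orthogonal to the other columns.
\begin{itemize}
\item With high probability, any two data points with different labels are at distance at least $\sqrt d/4$.
\item At each data point, a perturbation of size at most $D$ can make the wrong output exceed the correct one if and only if $D>\|\bh\|$. Moreover, $\|\bh\|$ is distributed as $|g|$ with $g\sim\mathcal N(0,1)$.
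\end{itemize}
\end{theorem}

\begin{proof}
For sign vectors $\z\ne\z'$, the difference $A(\z-\z')$ is a standard Gaussian vector multiplied by $\|\z-\z'\|\ge2$. By Lemma \ref{lemma:ball}, the first claim fails with probability at most $4^dq(1/8)^d$. This tends to $0$ because $q(1/8)<\exp(1/2)/8<1/4$.

We have $\bh^TA\z=\|\bh\|^2z_d$, and the data points affinely span $\R^d$. Therefore $f_{\pm1}(\x)=\pm\bh^T\x/\|\bh\|^2$ for all $\x$. The decision boundary is the hyperplane $\bh^\perp$, and every data point is at distance $\|\bh\|$ from it. Given the first $d-1$ columns, $\bh$ is the projection of a standard Gaussian vector onto a fixed line, which gives its distribution.
\end{proof}

\textbf{Remarks:} An attack of size at most $D$ thus exists with probability exactly $P(|g|<D)$ in every dimension. A large constant $D$ brings this as close to $1$ as desired, but no fixed $D$ makes it tend to $1$. The second claim of \cite[Theorem 6]{gao} has to be read in the former sense. In Theorem \ref{thm:main} a fixed constant suffices because the attacker chooses among $d-1$ wrong labels.

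\section{Non-linear networks can fit the same data robustly}
\label{sec:non-linear}

The setup of \cite[Section 2]{gao} displays an activation function $\sigma$, but Theorem 1 there is introduced and proved as a result on linear networks. This restriction is necessary, as a construction adapted from \cite{vardi} shows. Consider the two-layer ReLU network
$$f_j(\x)=\max\big\{0,\;2\x_j^T\x/\|\x_j\|^2-1\big\}.$$
With high probability, $\|\x_j\|\ge\sqrt d/2$ for all $j$, by Lemma \ref{lemma:ball}. For $i\ne j$, the ratios $\x_j^T\x_i/\|\x_j\|$ are $\mathcal N(0,1)$ variables, so with high probability they are all at most $\sqrt d/8$. On these events, every $\e$ with $\|\e\|\le\sqrt d/8$ gives $f_i(\x_i+\e)\ge1/2$ and $f_j(\x_i+\e)=0$ for all $j\ne i$. Also $f_i(\x_i)=1$. This network therefore satisfies (\ref{eq:fit}) and withstands perturbations of size $\sqrt d/8$.

\section{Conclusion}

The robustness gap of Gao et al.\ follows from a Gaussian tail bound and two symmetry observations about one least-squares fit. The same argument shows that the size of a successful attack tends to zero, for all classes together. Like the original theorem, our results assume linear networks that fit the labels exactly. Our proof also depends on rotational symmetry, so other data distributions would require a different argument for Lemma \ref{lemma:residual}.

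\end{document}
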